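# Short-Time Sufficiency of the Euler–Lagrange Conditions for Second Order Differential Inclusions with Smooth Strongly Convex Values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Çiçek and Mahmudov proved that the Euler–Lagrange and transversality conditions are sufficient in the Mayer problem with convex cost for $x''\in F(x,x')$, $x\in\mathbb R^n$, if the graph of $F$ is convex. We determine how far this hypothesis can be relaxed on short intervals, for mappings whose values are positively curved convex bodies and whose Hamiltonian is $C^2$ at nonzero adjoint vectors. Let $F$ be globally Lipschitz and $n\ge2$. Then the conditions are sufficient on short intervals, from every prescribed initial position and velocity, for exactly two families. One consists of the mappings with convex graph. The other consists of the systems $(d/dt-E)^2x=a+\lambda x+\mu(d/dt-E)x$, where $E$ is a matrix and the control $(a,\lambda,\mu)$ ranges over a compact convex subset of $\mathbb R^{n+2}$. These are also the only mappings in the class with convex short-time reachable sets. If arbitrary convex initial sets are admitted, only the first family remains. For $n=1$ and prescribed initial data, no restriction on the graph is needed.

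**Keywords:** Mayer problem, second order differential inclusion, locally adjoint mapping, Euler–Lagrange inclusion, reachable set.

## 1 Introduction

Second order differential inclusions describe mechanical systems driven by bounded forces. Optimality conditions for them in terms of locally adjoint mappings (LAMs) are developed in [6], on the basis of [10]. The sufficiency theorem [6, Theorem 4.1] assumes that the graph of the right-hand side is convex. The purpose of this paper is to find the mappings to which that theorem extends on short intervals.

Let $\Omega\subset\mathbb R^{2n}$ be open, and let $F$ be a multivalued mapping from $\Omega$ to $\mathbb R^n$. For a proper convex function $\varphi$ and convex sets $M,N\subset\mathbb R^n$, consider the problem

$$\text{minimize }\ \varphi(x(T),x'(T)),\tag{1}$$
$$x''(t)\in F(x(t),x'(t))\quad\text{a.e. }t\in[0,T],\tag{2}$$
$$x(0)\in M,\qquad x'(0)\in N,\tag{3}$$

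over arcs with absolutely continuous first derivative. We write $z=(x,u)$ and, along an arc, $z(t)=(x(t),x'(t))$. The reachable set $R_T(z_0)$ consists of the points $z(T)$ on the solutions of (2) with $z(0)=z_0=(x_0,u_0)$. The Hamiltonian function and the argmaximum set are

$$H(z,p)=\sup_{v\in F(z)}\langle v,p\rangle,\qquad F(z;p)=\{v\in F(z):\langle v,p\rangle=H(z,p)\}.$$

The following condition is assumed throughout.

**Condition I.** The values of $F$ are compact convex sets with nonempty interior. The function $H$ is $C^2$ on $\Omega\times(\mathbb R^n\setminus\{0\})$, and $H_{pp}(z,p)$ is positive definite on $p^\perp$.

We write $H_{zz}[b,b]$ for the Hessian form and $H_{pz}$ for the derivative of $H_p$ in $z$. In the variable $p$, the functions $H_z,H_{zz}$ are positively homogeneous of degree $1$, the functions $H_p,H_{pz}$ of degree $0$, and $H_{pp}$ of degree $-1$. Moreover,

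$$H_{pp}\,p=0,\qquad \langle p,H_{pz}b\rangle=\langle H_z,b\rangle,\qquad F(z;p)=\{H_p(z,p)\}\quad(p\ne0).$$

The function $H_z$ vanishes at $p=0$ and is locally Lipschitz.

The boundary of $\operatorname{gph}F$ in $\Omega\times\mathbb R^n$ is a $C^1$ hypersurface. Its tangent half-spaces are local tents, and the corresponding LAM is

$$F^*(p;(z,v))=\{H_z(z,p)\},\qquad v\in F(z;p).\tag{4}$$

The conditions of [6, Theorem 4.1] for a feasible arc $\tilde x$ require absolutely continuous functions $x^*$, $x^{*\prime}$, $v^*$ such that

(i) $(x^{*\prime\prime}+v^{*\prime},\,v^*)\in F^*(x^*;(\tilde x,\tilde x',\tilde x''))$ a.e.;

(ii) $(v^*(T)+x^{*\prime}(T),\,-x^*(T))\in\partial\varphi(\tilde z(T))$;

(iii) $-x^*(0)\in K_N^*(\tilde x'(0))$ and $v^*(0)+x^{*\prime}(0)\in K_M^*(\tilde x(0))$;

(iv) $\tilde x''\in F(\tilde z;x^*)$ a.e.

Here $K^*$ is the dual of the cone of tangent directions. For non-convex $F$, sufficiency is obtained in [6] with a smaller LAM, whose elements $z^*$ must satisfy the global inequality

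$$H(z_1,p)-H(z,p)\le\langle z^*,z_1-z\rangle\quad\text{for all }z_1.\tag{5}$$

We use the local LAM (4) and do not assume (5).

Put $p=x^*$, $q=-x^{*\prime}-v^*$ and $\psi=(q,p)$. Then (i) and (iv) become

$$q'=-H_x(\tilde z,p),\qquad p'=-q-H_u(\tilde z,p),\qquad\langle p,\tilde x''\rangle=H(\tilde z,p),\tag{6}$$

and (ii) becomes $-\psi(T)\in\partial\varphi(\tilde z(T))$. Conversely, a solution of (6) gives Lipschitz functions $v^*=H_u(\tilde z,p)$ and $x^{*\prime}$. A solution $\tilde x$ of (2), together with a solution $\psi\not\equiv0$ of (6), is called an *extremal*.

**Definition 1.1.** Property $S(z_0,T)$ holds if, for $M=\{x_0\}$, $N=\{u_0\}$ and every proper convex $\varphi$, each feasible arc satisfying (i)–(iv) is optimal.

By the subgradient inequality it suffices to consider linear $\varphi$. Thus $S(z_0,T)$ means that every extremal starting at $z_0$ satisfies

$$\langle\psi(T),z-\tilde z(T)\rangle\le0\quad\text{for all }z\in R_T(z_0).\tag{7}$$

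We call $F$ *globally Lipschitz* if $\Omega=\mathbb R^{2n}$ and $|H(z,p)-H(z_1,p)|\le L|p||z-z_1|$ for some $L$. Two families of such mappings will appear. A mapping is of *type I* if

$$F(x,u)=A_1x+A_2u+U,\tag{8}$$

and of *type II* if

$$F(x,u)=\{2Eu-E^2x+a+\lambda x+\mu(u-Ex):(a,\lambda,\mu)\in W\}.\tag{9}$$

Here $A_1,A_2,E$ are $n\times n$ matrices, and $U\subset\mathbb R^n$, $W\subset\mathbb R^n\times\mathbb R\times\mathbb R$ are compact convex sets.

Mappings of type I have convex graphs, while those of type II in general do not. For instance, if $E=0$ and $W$ is the unit ball, then

$$H=\sqrt{|p|^2+\langle p,x\rangle^2+\langle p,u\rangle^2}.$$

This function satisfies Condition I. For $p\neq0$ it is convex and not affine in $z$, so (5) has no solution $z^*$ at any point.

Our main result, Theorem 4.1, concerns globally Lipschitz $F$ with $n\ge2$. It says that $S(z_0,T)$ holds for every $z_0$ and all small $T$, depending on $z_0$, exactly when $F$ is of type I or II. Theorem 4.2 shows that only type I remains when arbitrary convex $M,N$ are allowed. Theorem 3.1 is a test at a single initial point and needs no global assumption.

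The closest earlier work concerns convexity of reachable sets. Pliś [11] and Łojasiewicz [9] proved it for small times under strong convexity assumptions on the velocity sets, Polyak [12] for small $L^2$ balls of controls, and Reißig [13] for small balls of initial states. We borrow their principle of comparing the effect of the nonlinearity with the loss due to strong convexity. Their theorems do not apply to (2), whose velocity sets $\{u\}\times F(x,u)$ are flat in $\mathbb R^{2n}$. Balashov [3] studies strong convexity for linear systems. Colombo and Nguyen [7] treat a class of planar control-affine systems near an equilibrium, and the case $n=1$ of Theorem 3.1 is close to their result.

The main difficulty comes from the zeros of $p$. For controls in a ball, Agrachev and Biolo [1] prove, under suitable hypotheses, local time-optimality between fixed endpoints of extremals passing through such a zero. Logarithmic singularities of the extremal flow are described in [4], and second order tests for individual piecewise regular extremals are given in [2]. To our knowledge, the classification below is new.

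Once $z_0$ is fixed, we choose $T_0\le1$ so that all solutions starting at $z_0$ remain, up to time $T_0$, in a closed ball contained in $\Omega$. We decrease $T_0$ finitely many times. The number $T_0$ and the positive constants $C,c$ depend only on $F$ and $z_0$.

## 2 Necessary Condition of Optimality at a Zero of the Adjoint Arc

Let $(\tilde x,\psi)$ be an extremal and $x$ another solution of (2). Put $\xi=x-\tilde x$, $\zeta=(\xi,\xi')$ and

$$d(t)=H(z,p)-\langle p,x''\rangle\ge0,\qquad D=\int_0^Td(t)\,dt,$$
$$G=\int_0^T\big[H(z,p)-H(\tilde z,p)-\langle H_z(\tilde z,p),\zeta\rangle\big]dt.$$

We begin with the classical increment formula.

**Lemma 2.1.** *We have*
$$\langle\psi(T),\zeta(T)\rangle-\langle\psi(0),\zeta(0)\rangle=G-D.\tag{10}$$
*In particular, $S(z_0,T)$ holds if and only if $G\le D$ for all extremals and all solutions starting at $z_0$.*

**Proof.** By (6), $\langle\psi,\zeta\rangle'=\langle p,\xi''\rangle-\langle H_z(\tilde z,p),\zeta\rangle$ and $\langle p,\xi''\rangle=H(z,p)-d-H(\tilde z,p)$. Integrate and use (7). ∎

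**Lemma 2.2.** *For every unit vector $e$ there is an extremal on $[0,T_0]$, starting at $z_0$, such that $p(t)\ne0$ for $t>0$ and*
$$p(t)=te+O(t^2),\qquad q(t)=-e+O(t^2).\tag{11}$$

**Proof.** By Peano's theorem, the equation $\tilde x''=H_p(\tilde z,p)$ together with (6) has a local solution with $\tilde z(0)=z_0$, $q(0)=-e$, $p(0)=\varepsilon e$. The bound $|q'|+|p'+q|\le C|p|$ gives
$$|p|+|p'-e|\le C(\varepsilon+t).$$
For small $\varepsilon$ and $T_0$ it follows that $\langle p,e\rangle\ge\varepsilon+t/2$, so the solution continues to $T_0$. Let $\varepsilon\downarrow0$. The Arzelà–Ascoli theorem and dominated convergence give a limiting extremal, and the same bounds give (11). ∎

Along this extremal, for $\eta\perp e$, let $\bar\zeta=(\bar\xi,\bar\xi')$ solve

$$\bar\xi''=H_{pz}(\tilde z,p)\bar\zeta,\qquad\bar\xi(0)=0,\quad\bar\xi'(0)=\eta.\tag{12}$$

The next theorem resembles Jacobson's condition for singular arcs [8]. Here a single zero of $p$ is enough, because $\int dt/|p(t)|$ diverges.

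**Theorem 2.1.** *If $T\le T_0$ and $S(z_0,T)$ holds, then*
$$Q(T):=\int_0^TH_{zz}(\tilde z,p)[\bar\zeta,\bar\zeta]\,dt\le0.\tag{13}$$

**Proof.** Let $\nu:[0,T]\to\mathbb R^n$ be bounded, measurable and zero near $t=0$. For small $\theta$, the problem
$$x_\theta''=H_p(z_\theta,p+\theta\nu),\qquad z_\theta(0)=z_0,$$
defines a solution of (2). The derivatives of its right-hand side in $(z,\theta)$ are bounded and continuous, uniformly in $t$. Hence $z_\theta=\tilde z+\theta\zeta_\nu+o(\theta)$ uniformly, where $\zeta_\nu=(\xi_\nu,\xi_\nu')$ solves
$$\xi_\nu''=H_{pz}\zeta_\nu+H_{pp}\nu,\qquad\zeta_\nu(0)=0.$$
The derivatives are evaluated at $(\tilde z,p)$. By Euler's identity and Taylor's formula,
$$d=H(z_\theta,p)-H(z_\theta,p+\theta\nu)+\theta\langle\nu,H_p(z_\theta,p+\theta\nu)\rangle=\tfrac12\theta^2H_{pp}[\nu,\nu]+o(\theta^2).$$
Dividing $G\le D$ by $\theta^2/2$ and letting $\theta\to0$, we obtain
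$$\int_0^TH_{zz}[\zeta_\nu,\zeta_\nu]\,dt\le\int_0^TH_{pp}[\nu,\nu]\,dt.\tag{14}$$

By Condition I, there is a vector $\nu_0$ with $H_{pp}(z_0,e)\nu_0=\eta$. Take $\nu=\nu_0/\ln(1/\varepsilon)$ on $[\varepsilon^2,\varepsilon]$ and $\nu=0$ elsewhere. By (11), $tH_{pp}(\tilde z(t),p(t))\to H_{pp}(z_0,e)$ as $t\downarrow0$. Therefore, as $\varepsilon\downarrow0$,
$$\int H_{pp}\nu\,dt\to\eta,\qquad\int|H_{pp}\nu|\,dt=O(1),\qquad\int H_{pp}[\nu,\nu]\,dt\to0.$$
Since $H_{pz}$ is bounded, variation of constants shows that $\zeta_\nu$ remains bounded and converges to $\bar\zeta$ at every $t>0$. Passing to the limit in (14) proves (13). ∎

By (11), $H_{zz}(\tilde z(t),p(t))=t\,(H_{zz}(z_0,e)+o(1))$. Consequently,

$$Q(T)=\tfrac12T^2\big(H_{uu}(z_0,e)[\eta,\eta]+o(1)\big),\qquad T\downarrow0.\tag{15}$$

## 3 Sufficient Conditions of Optimality on Short Intervals

Now let $(\tilde x,\psi)$ be any extremal and $x$ any solution of (2), both starting at $z_0$ and defined on $[0,T]$, $T\le T_0$. Let $\tau$ minimize $|p|$ on $[0,T]$, and put
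$$m=|p(\tau)|,\qquad k=-q(\tau),\qquad\rho(t)=m+|t-\tau|.$$
Since $|\psi'|\le C|\psi|$, we have $\psi(\tau)\ne0$. We multiply $\psi$ by a positive number so that $\max\{|k|,m/T\}=1$. Then $\rho\le2T$.

**Lemma 3.1.** *On $[0,T]$ we have*
$$\rho/8\le|p|\le2\rho,\qquad|p(t)-(t-\tau)k|\le C(m+|t-\tau|^2).\tag{16}$$

**Proof.** Put $\rho_0=m+|k||t-\tau|$. The normalization gives $\rho/2\le\rho_0\le\rho$. Let $P(t)$ be the maximum of $|p|$ between $\tau$ and $t$. From $|q'|+|p'+q|\le C|p|$ we get
$$|p(t)-p(\tau)-(t-\tau)k|\le C|t-\tau|P(t).$$
Hence $P\le\rho_0+CTP$, so $P\le2\rho_0$. This proves both upper bounds. The same inequality and $m\le|p(t)|$ give $\rho_0\le3|p(t)|+CT\rho_0$, so $|p|\ge\rho_0/4$. ∎

In particular, $\tilde x''=H_p(\tilde z,p)$ a.e. For $w=x''-H_p(z,p)$ it follows that

$$|\xi''-w|\le C|\zeta|.\tag{17}$$

Below, $|a\wedge b|$ is the area of the parallelogram spanned by $a$ and $b$.

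**Lemma 3.2.** *We have $\rho|w|^2\le Cd$ a.e. If a measurable function $\ell$ satisfies $|\ell|\le K$ and $|\ell\wedge p|\le K(m+|t-\tau|^2)$, then*
$$\int_0^T|\langle\ell,w\rangle|\,dt\le CK\sqrt D.\tag{18}$$

**Proof.** For every vector $\nu$, the inequality $\langle p+\nu,x''\rangle\le H(z,p+\nu)$ gives
$$\langle\nu,w\rangle\le d+\Delta(\nu),\qquad\Delta(\nu)=H(z,p+\nu)-H(z,p)-\langle H_p(z,p),\nu\rangle.\tag{19}$$
We always have $\Delta(\nu)\le C|\nu|$. The matrix $H_{pp}(z,p+s\nu)$ annihilates $p+s\nu$ and has norm at most $C/|p+s\nu|$. Taylor's formula therefore yields
$$\Delta(\nu)\le C|\nu\wedge p|^2/|p|^3\qquad\text{if }|\nu|\le|p|/2.$$
Together these bounds give $\Delta(\nu)\le C_1|\nu|^2/|p|$ for all $\nu$. Taking $\nu=|p|w/(2C_1)$ in (19) proves the first assertion.

For the second, assume $K=1$ and take $\nu=\pm\theta\ell(t)$ with $\theta>0$. The set where $|p|<2\theta$ has measure at most $32\theta$, and $\Delta\le C\theta$ on it. On its complement,
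$$\Delta\le C\theta^2(m^2+|t-\tau|^4)/\rho^3,$$
and the integral of the right-hand side is at most $C\theta^2$. Thus $\theta\int|\langle\ell,w\rangle|\,dt\le D+C\theta^2$ for every $\theta>0$, which implies (18). ∎

**Lemma 3.3.** *Let $g(t)=\xi'(t)$ for $t\le\tau$ and $g(t)=\xi'(t)-\xi'(T)$ for $t>\tau$. Put*
$$X=\int_0^T|\xi'|\,dt,\qquad V=|\xi'(T)|^2\int_\tau^T\rho\,dt.$$
*Then*
$$X^2\le C(D+V),\qquad\int_0^T\rho\,(|g|^2+|\xi|^2)\,dt\le CT^2(D+V).\tag{20}$$

**Proof.** We have $|\xi|\le X$ and $\int_0^T|\zeta|\,dt\le2X$. Integrate (17) over $[0,t]$ if $t<\tau$, and over $[t,T]$ if $t>\tau$. On this interval the integral of $1/\rho$ is at most $\ln(T/|t-\tau|)$. Lemma 3.2 and the Cauchy–Schwarz inequality give
$$|g(t)|^2\le CD\ln\frac T{|t-\tau|}+CX^2,\qquad\text{hence}\qquad\int_0^T|g|^2dt\le CT(D+X^2).$$
It follows that
$$X\le(T-\tau)|\xi'(T)|+\int_0^T|g|\,dt\le\sqrt{2V}+CT(\sqrt D+X).$$
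For small $T_0$ this proves the first inequality. The second follows from $\rho\le2T$. ∎

**Theorem 3.1.** *Let $z_0\in\Omega$.*

*(a) If $H_{uu}(z_0,e)[\eta,\eta]<0$ for all orthogonal unit vectors $e,\eta$, then $S(z_0,T)$ holds for all sufficiently small $T$. In particular, this is always so for $n=1$.*

*(b) If $H_{uu}(z_0,e)[\eta,\eta]>0$ for one such pair, then $S(z_0,T)$ fails for all sufficiently small $T$.*

**Proof.** Part (b) follows from (13) and (15).

Under the hypothesis of (a), compactness shows that $H_{uu}(z_0,e)[b,b]-C\langle e,b\rangle^2<0$ for all unit vectors $e,b$, provided $C$ is large. This inequality persists uniformly for $z$ near $z_0$. Estimating the mixed derivatives by Young's inequality and using Taylor's formula, we obtain
$$G\le-c\int_0^T\rho|\xi'|^2dt+C\int_0^T\rho|\xi|^2dt+C\int_0^T\frac{\langle p,\xi'\rangle^2}{\rho}\,dt.$$
Write $b=\xi'(T)$. By (20),
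$$G\le-cV+CT^2(D+V)+C\int_\tau^T\frac{\langle p,b\rangle^2}{\rho}\,dt.\tag{21}$$
By (16), the last integral is at most
$$C\big(T^2\langle k,b\rangle^2+T^2V+m^2I|b|^2\big),\qquad I=\int_0^T\frac{dt}\rho,$$
where the last term is omitted if $m=0$.

By (17), $|b-\int_0^Tw\,dt|\le CX$. Estimate (18) with $\ell\equiv k$ gives $\langle k,b\rangle^2\le C(D+V)$. If $m>0$, Lemma 3.2 also gives $|b|^2\le C(ID+X^2)$. Since $mI\le T$ and $m\le T$, we get $m^2I|b|^2\le CT^2(D+V)$.

Thus (21) becomes $G\le-cV+CT^2(D+V)$. For small $T$ this gives $G\le D$, and Lemma 2.1 applies. ∎

For mappings of type II the form in Theorem 3.1 vanishes, so a separate argument is needed. With Section 4 in mind, we add a term $Bx$ to (9), where $B$ is a matrix. Put $y=u-Ex$, and let $h(p,\alpha,\beta)$ be the support function of $W$. Then

$$H(z,p)=\langle p,2Eu-E^2x+Bx\rangle+h(p,\langle p,x\rangle,\langle p,y\rangle).\tag{22}$$

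Substituting $x=\alpha p/|p|^2$ and $y=\beta p/|p|^2$ shows that $h$ is $C^2$ on $\mathcal O=(\mathbb R^n\setminus\{0\})\times\mathbb R^2$. Its gradient is bounded, and

$$H_p=2Eu-E^2x+Bx+h_p+h_\alpha x+h_\beta y.\tag{23}$$

Let $\lambda(t),\mu(t)$ be the values of $h_\alpha,h_\beta$ along the extremal, and put $r=q+E^\top p$. The adjoint equations (6) take the form

$$p'=-r-E^\top p-\mu p,\qquad r'=-E^\top r-B^\top p-\lambda p.\tag{24}$$

**Theorem 3.2.** *Let $F$ be of type II and satisfy Condition I. Then, for every $z_0$, property $S(z_0,T)$ holds for all sufficiently small $T$.*

**Proof.** Here $B=0$. Put
$$\gamma=\xi'-E\xi,\qquad\omega=\frac{|\langle p,\xi\rangle|+|\langle p,\gamma\rangle|}{|p|},\qquad Y=\int_0^T\omega\,dt.$$
The Hessian of $h$ is bounded on $\{|p|=1,\ |\alpha|+|\beta|\le C\}$. Homogeneity and (22) therefore give
$$G\le C\int_0^T\rho\,\omega^2dt.\tag{25}$$
In the same way, (23) gives
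$$\xi'=E\xi+\gamma,\qquad\gamma'=E\gamma+\hat\lambda\xi+\hat\mu\gamma+w+O(\omega),$$
where the bounded scalars $\hat\lambda,\hat\mu$ are the values of $h_\alpha,h_\beta$ corresponding to $(z(t),p(t))$.

Let $\ell'=-E^\top\ell$. Then
$$\langle\ell,\xi\rangle'=\langle\ell,\gamma\rangle,\qquad\langle\ell,\gamma\rangle'=\hat\lambda\langle\ell,\xi\rangle+\hat\mu\langle\ell,\gamma\rangle+\langle\ell,w\rangle+O(|\ell|\omega).$$
By Gronwall's inequality, at every $t$,
$$|\langle\ell,\xi\rangle|+|\langle\ell,\gamma\rangle|\le C\int_0^T|\langle\ell,w\rangle|\,dt+C|\ell(\tau)|Y.\tag{26}$$

After multiplication by $e^{E^\top(t-\tau)}$, system (24) has bounded scalar coefficients. Consequently,
$$p=\phi_1\ell_1+\phi_2\ell_2,\qquad\ell_1=e^{-E^\top(t-\tau)}p(\tau),\qquad\ell_2=e^{-E^\top(t-\tau)}r(\tau),$$
with scalar functions satisfying $|\phi_1|\le C$ and $|\phi_2|\le C|t-\tau|$. We have $|\ell_1|\le Cm$, $|\ell_2|\le C$ and $|\ell_2\wedge p|\le Cm$. The two assertions of Lemma 3.2 give, respectively,
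$$\int_0^T|\langle\ell_1,w\rangle|\,dt\le C\sqrt{mTD},\qquad\int_0^T|\langle\ell_2,w\rangle|\,dt\le C\sqrt D.$$
Applying (26) to $\ell_1$ and $\ell_2$, we find $\rho\,\omega\le C(\sqrt{mTD}+\rho\sqrt D+\rho Y)$. Since $m\le\rho\le2T$,
$$\omega\le C\sqrt{TD/\rho}+CY.$$
Integration gives $Y\le CT\sqrt D+CTY$, so $Y\le CT\sqrt D$ for small $T$. Hence $\rho\omega^2\le CTD$, and (25) yields $G\le CT^2D\le D$. ∎

The following lemma transfers these results to reachable sets.

**Lemma 3.4.** *For $T\le T_0$, property $S(z_0,T)$ holds if and only if $R_T(z_0)$ is convex. For globally Lipschitz $F$, the "only if" part holds for every $T>0$.*

**Proof.** By Taylor's formula and (20),
$$G\le C\int_0^T\rho|\zeta|^2dt\le CV+CT^2D.$$
Thus (10) gives $\langle\psi(T),z-\tilde z(T)\rangle\le C|z-\tilde z(T)|^2$ on $R_T(z_0)$. If this set is convex, replace $z$ by $\tilde z(T)+\theta(z-\tilde z(T))$, divide by $\theta$ and let $\theta\downarrow0$. This proves (7).

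For the converse, note that $F(z)$ is the set of the vectors
$$f(z,\kappa)=\theta H_p(z,e_1)+(1-\theta)H_p(z,e_2),\qquad\kappa=(\theta,e_1,e_2),$$
with $\theta\in[0,1]$ and $|e_1|=|e_2|=1$. Both $f$ and $f_z$ are continuous. By Filippov's theorems [5], $R_T(z_0)$ is compact and each solution of (2) is generated by a measurable control $\kappa$.

Suppose that $z_1\in\operatorname{conv}R_T(z_0)\setminus R_T(z_0)$, and let $\tilde x$ minimize $\frac12|z(T)-z_1|^2$. Pontryagin's maximum principle with free endpoint [5] states that the solution of
$$q'=-f_x^\top p,\qquad p'=-q-f_u^\top p,\qquad\psi(T)=z_1-\tilde z(T)$$
satisfies $\langle p,\tilde x''\rangle=H(\tilde z,p)$ a.e. The function $\langle p,f(\cdot,\kappa)\rangle$ touches $H(\cdot,p)$ from below at $\tilde z$, so their gradients agree. Hence $(\tilde x,\psi)$ is an extremal. Inequality (7) extends to the convex hull and gives $|z_1-\tilde z(T)|^2\le0$, a contradiction. ∎

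**Example 3.1.** Consider motion in a central field with bounded thrust:
$$x''=-x/|x|^3+a,\qquad|a|\le\varepsilon,\qquad n\ge2.$$
Let $x_0\ne0$, $e=x_0/|x_0|$, and let $\eta\perp e$ be a unit vector. Since $H$ is independent of $u$ and $\bar\xi=t\eta+o(t)$,
$$Q(T)=\tfrac14T^4\big(H_{xx}(z_0,e)[\eta,\eta]+o(1)\big)=\tfrac14T^4\big(3|x_0|^{-4}+o(1)\big).$$
So for every such initial state, every $\varepsilon>0$ and all sufficiently small $T$, conditions (i)–(iv) are insufficient for some linear cost, and the reachable set is not convex.

## 4 Necessary and Sufficient Conditions for Globally Lipschitz Inclusions

In this section $F$ is globally Lipschitz and satisfies Condition I. We first turn the inequalities supplied by Theorem 2.1 into identities.

**Lemma 4.1.** *Let $|e|=1$ and $b\in\mathbb R^{2n}$. Suppose that $H_{zz}(z,\pm e)[b,b]\le0$ for all $z$. Then $\langle H_z(z,e),b\rangle$ is independent of $z$ and equals $-\langle H_z(z,-e),b\rangle$.*

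**Proof.** The two functions $s\mapsto H(z+sb,\pm e)$ are concave on $\mathbb R$. Their sum is a width of $F(z+sb)$, so it is nonnegative and therefore constant. Hence both functions are affine, with opposite slopes. The slopes on parallel lines coincide, because $H(z+sb,e)-H(z_1+sb,e)$ is bounded in $s$. ∎

**Lemma 4.2.** *Let $J:\mathbb R^n\to\mathbb R^{2n}$ be linear. Suppose that $H_{zz}(z,e)[J\eta,J\eta]\le0$ for all $z$, all unit vectors $e$ and all $\eta\perp e$. Then there is a matrix $A$ such that*
$$\langle H_z(z,p),J\eta\rangle=\langle p,A\eta\rangle\quad\text{for all }z,\ p\text{ and }\eta\perp p.$$

**Proof.** By Lemma 4.1, for $\eta\perp e$ the number $\sigma(e,\eta)=\langle H_z(z,e),J\eta\rangle$ is independent of $z$ and odd in $e$.

The functions $(y,p)\mapsto H(jJy,p)/j$, $j=1,2,\dots$, are uniformly bounded and uniformly Lipschitz on bounded sets. A subsequence converges locally uniformly to a function $\hat H$. Each $\hat H(y,\cdot)$ is the support function of a compact convex set $\hat F(y)$. Moreover, $\hat F(0)=\{0\}$ and
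$$\hat H(y+\eta,e)=\hat H(y,e)+\sigma(e,\eta),\qquad\eta\perp e.$$
Taking $y=0$, we see that $\hat F(\eta)$ has width zero in every direction orthogonal to $\eta$. Thus each $\hat F(y)$ is a segment or a point. Its midpoint $\hat f(y)$ satisfies
$$\langle e,\hat f(y)\rangle=\tfrac12\big(\hat H(y,e)-\hat H(y,-e)\big).$$
Hence $\hat f$ is Lipschitz and $\langle e,\hat f(y+\eta)-\hat f(y)\rangle=\sigma(e,\eta)$ for $\eta\perp e$. By Rademacher's theorem, $\hat f$ is differentiable at some point. Its derivative there is the required matrix. ∎

**Theorem 4.1.** *Let $n\ge2$, and let $F$ be globally Lipschitz and satisfy Condition I. The following statements are equivalent.*

*(a) For every $z_0$, property $S(z_0,T)$ holds for all sufficiently small $T$.*

*(b) For every $z_0$, property $S(z_0,T)$ holds along some sequence $T\downarrow0$.*

*(c) For every $z_0$, the set $R_T(z_0)$ is convex for all sufficiently small $T$.*

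*(d) $F$ is of type I or of type II.*

**Proof.** Statements (a) and (c) are equivalent by Lemma 3.4, and (a) implies (b). For type I we have $G=0$, so (d) implies (a) by Lemma 2.1 and Theorem 3.2.

Assume (b). Below, $z_0$, the unit vector $e$ and $\eta\perp e$ are arbitrary, the extremal is that of Lemma 2.2, and $\bar\zeta$ solves (12). By Theorem 2.1, $Q(T)\le0$ for arbitrarily small $T$.

*Step 1: dependence on the velocity.* By (15), $H_{uu}(z_0,e)[\eta,\eta]\le0$. Apply Lemma 4.2 with $J\eta=(0,\eta)$ and write $A=2E$. We obtain
$$\langle H_u(z,p),\eta\rangle=2\langle p,E\eta\rangle,\qquad\eta\perp p.\tag{27}$$
Differentiation in $z$ shows that $\{0\}\times p^\perp$ lies in the kernel of $H_{zz}(z,p)$.

*Step 2: dependence on the position.* By (6), (12) and Euler's identity, $\langle\psi,\bar\zeta\rangle$ is constant. Its initial value is zero, so
$$\langle q,\bar\xi\rangle+\langle p,\bar\xi'\rangle=0.\tag{28}$$
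By (12) and (27), as $t\downarrow0$,
$$\langle e,\bar\xi''(t)\rangle\to\langle H_u(z_0,e),\eta\rangle=2\langle e,E\eta\rangle.$$
Since $\eta\perp e$, formulas (11) and (28) give
$$\langle p,\bar\xi'\rangle=\langle e,\bar\xi\rangle+O(t^3)=t^2\langle e,E\eta\rangle+o(t^2).$$
The function $\langle p,E\bar\xi\rangle$ has the same expansion. Thus $\bar\gamma=\bar\xi'-E\bar\xi$ satisfies $\langle p,\bar\gamma\rangle=o(t^2)$, and its component along $p$ is $o(t)$.

By Step 1, $\bar\zeta(t)=t(\eta,E\eta)+o(t)$ modulo the kernel of $H_{zz}(\tilde z(t),p(t))$. Consequently,
$$Q(T)=\tfrac14T^4\big(H_{zz}(z_0,e)[(\eta,E\eta),(\eta,E\eta)]+o(1)\big).$$
The leading coefficient must be nonpositive. Apply Lemma 4.2 with $J\eta=(\eta,E\eta)$ and write $A=E^2+B$. Then
$$\langle H_z(z,p),(\eta,E\eta)\rangle=\langle p,(E^2+B)\eta\rangle,\qquad\eta\perp p.\tag{29}$$

*Step 3: construction of $W$.* With $u=y+Ex$, put
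$$H^0(x,y,p)=H(x,u,p)-\langle p,2Eu-E^2x+Bx\rangle.$$
By (27) and (29), this function is unchanged when a vector orthogonal to $p$ is added to $x$ or to $y$. Hence $H^0=h(p,\langle p,x\rangle,\langle p,y\rangle)$, where
$$h(p,\alpha,\beta)=H^0\big(\alpha p/|p|^2,\ \beta p/|p|^2,\ p\big).$$
The function $h$ is $C^2$ and positively homogeneous of degree one on $\mathcal O$. The Lipschitz property gives $|h(\pi)|\le C|\pi|$.

Let $\pi_i=(p_i,\alpha_i,\beta_i)$, $i=1,2$, with $p_1,p_2$ linearly independent. Choose $x,y$ such that $\langle p_i,x\rangle=\alpha_i$ and $\langle p_i,y\rangle=\beta_i$. Subadditivity of $H^0(x,y,\cdot)$ yields
$$h(\pi_1+\pi_2)\le h(\pi_1)+h(\pi_2).$$
Since $n\ge2$, this extends by continuity to all cases in which $\pi_1,\pi_2,\pi_1+\pi_2\in\mathcal O$.

Replacing $\pi_2$ by $s\pi_2$ and letting $s\downarrow0$, we get $\langle\nabla h(\pi_1),\pi_2\rangle\le h(\pi_2)$ on $\mathcal O\times\mathcal O$, with equality for $\pi_1=\pi_2$. As $\mathcal O$ is dense, the gradients of $h$ are bounded. Their closed convex hull $W$ is compact, and its support function equals $h$ on $\mathcal O$.

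Thus $H$ has the form (22). If $B$ is a multiple of the identity, it can be absorbed in $\lambda$ by translating $W$, and $F$ is of type II.

*Step 4: the case where $B$ is not a multiple of the identity.* Put $\pi(t)=(p,\langle p,\tilde x\rangle,\langle p,\tilde y\rangle)$, where $\tilde y=\tilde x'-E\tilde x$, and
$$f_0=\langle r,\bar\gamma\rangle,\qquad f_1=\langle p,\bar\gamma\rangle,\qquad f_2=\langle p,\bar\xi\rangle.$$
The integrand of $Q$ is the value of the positive semidefinite form $h''(\pi(t))$ at $(0,f_2,f_1)$. Since $Q(T)\le0$ for some $T>0$, we conclude that
$$h''(\pi(t))\,(0,f_2,f_1)^\top=0,\qquad0<t\le T.\tag{30}$$
Therefore the terms containing $h''$ vanish when (23) is differentiated in the direction $\bar\zeta$. Equation (12) reduces to
$$\bar\xi'=E\bar\xi+\bar\gamma,\qquad\bar\gamma'=E\bar\gamma+B\bar\xi+\lambda\bar\xi+\mu\bar\gamma.$$
By (28), $\langle r,\bar\xi\rangle=-f_1$. Together with (24), this gives
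$$\begin{aligned}
f_0'&=\langle r,B\bar\xi\rangle-\langle p,B\bar\gamma\rangle-2\lambda f_1+\mu f_0,\\
f_1'&=-f_0+\langle p,B\bar\xi\rangle+\lambda f_2,\\
f_2'&=2f_1-\mu f_2,
\end{aligned}$$
with zero initial values.

Put $\delta=\langle e,B\eta\rangle$. We have $r=-e+O(t)$, $p=te+O(t^2)$, $\bar\gamma=\eta+O(t)$ and $\bar\xi=t\eta+O(t^2)$. Gronwall's inequality first gives $f_i=O(t^2)$, and successive integrations then give
$$f_0=-\delta t^2+O(t^3),\qquad f_1=\tfrac23\delta t^3+O(t^4),\qquad f_2=\tfrac13\delta t^4+O(t^5).\tag{31}$$

If $e$ is not an eigenvector of $B^\top$, choose $\eta\perp e$ with $\delta\ne0$. As $t\downarrow0$,
$$t\,h''(\pi(t))\to h''(\pi_0),\qquad\pi_0=(e,\langle e,x_0\rangle,\langle e,u_0-Ex_0\rangle).$$
Multiplying (30) by $t/f_1$ and using (31), we obtain $\nabla h_\beta(\pi_0)=0$. Such vectors $e$ are dense in the unit sphere, and $z_0$ is arbitrary. By continuity and homogeneity, $\nabla h_\beta=0$ throughout $\mathcal O$.

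Now (30) reads $f_2\nabla h_\alpha(\pi(t))=0$. For $\delta\ne0$ and small $t>0$ we have $f_2\ne0$, so the same argument gives $\nabla h_\alpha=0$ on $\mathcal O$.

Since $\mathcal O$ is connected, $h_\alpha$ and $h_\beta$ are constant. Hence $W=U\times\{(\lambda_0,\mu_0)\}$ for a compact convex set $U$, and $F$ is of type I. ∎

We now return to general initial constraints (3).

**Theorem 4.2.** *Let $n\ge1$, and let $F$ be globally Lipschitz and satisfy Condition I. Suppose that for every pair of closed convex sets $M,N$ there are arbitrarily small $T$ for which (i)–(iv) are sufficient for every linear cost. Then $F$ is of type I, and so its graph is convex.*

**Proof.** Fix $z_0$, a unit vector $e$ and any $\eta\in\mathbb R^n$. We use two choices of data:

- $M=\mathbb R^n$, $N=\{u_0\}$, $\psi(0)=(0,e)$, $b=(\eta,0)$;
- $M=\{x_0\}$, $N=\mathbb R^n$, $\psi(0)=(-e,0)$, $b=(0,\eta)$.

An extremal starting at $z_0$ with these data exists by Peano's theorem in the first case and by Lemma 2.2 in the second. It satisfies (i)–(iv) for $\varphi=-\langle\psi(T),\cdot\rangle$.

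Compare it with the feasible arcs given by $x_\theta''=H_p(z_\theta,p)$, $z_\theta(0)=z_0+\theta b$. Here $D=0$ and $\langle\psi(0),b\rangle=0$, so optimality and (10) give $G\le0$. Dividing by $\theta^2/2$ and letting $\theta\to0$, we obtain
$$\int_0^TH_{zz}(\tilde z,p)[\bar\zeta,\bar\zeta]\,dt\le0,$$
where $\bar\zeta$ solves the equation in (12) with $\bar\zeta(0)=b$. Divide by $T$ in the first case and by $T^2/2$ in the second. Letting $T\downarrow0$ through the admissible values gives $H_{zz}(z_0,e)[b,b]\le0$.

The vectors $b$ span $\mathbb R^{2n}$, so by Lemma 4.1 the gradient $H_z$ is independent of $z$. Thus
$$H(z,p)=H(0,p)+\langle H_z(0,p),z\rangle.$$
The last term equals $\lim_{s\to+\infty}H(sz,p)/s$, so it is sublinear in $p$. Since the same is true for $-z$, it is linear in $p$. This proves (8). ∎

The last example shows that the restriction to short intervals, depending on $z_0$, cannot be removed from Theorem 3.2.

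**Example 4.1.** Let $n=2$ and $F(x,u)=\{a+\lambda x:|a|^2+\lambda^2\le1\}$. This mapping is of type II and satisfies Condition I. Fix any $T>0$, and take $x_0=(s,0)$, $u_0=(0,s)$.

Along every solution,
$$(x_1u_2-x_2u_1)'=x_1a_2-x_2a_1=O(s)\qquad\text{as }s\to\infty.$$
Hence $x_1u_2-x_2u_1=s^2+O(s)$ on $R_T(z_0)$. Consider the endpoints generated by the constant controls $(a,\lambda)=(0,0)$ and $(0,1)$. At their midpoint,
$$x_1u_2-x_2u_1=\tfrac14(2+2\cosh T-T\sinh T)\,s^2.$$
The coefficient is less than $1$, because $2(\cosh T-1)<T\sinh T$. For large $s$ the reachable set is therefore not convex, and $S(z_0,T)$ fails by Lemma 3.4.
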